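\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\def\II{\mathcal{I}}
\def\tht{\bm\theta}
\def\ZZ{\mathbf{Z}}
\def\WW{\mathbf{W}}
\def\cc{\mathbf{c}}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\d{\mathrm{d}}

\begin{document}
\title{\bf Trivariate Margins Determine Additive Factor Models for Multivariate Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{KB} obtain asymmetric extremal dependence by letting a common factor act only on those components whose latent Gaussian variable exceeds a threshold. Their models are fitted by composite likelihood, and identifiability has mainly been examined by simulation. We determine exactly which parameter values give the same extreme-value limit. Within this family, and in every dimension, the trivariate margins determine the limiting distribution. They also determine its natural parameters, outside two explicit exceptional classes. Bivariate margins are not enough: a whole curve of models can share them, with joint tail probabilities that differ by a factor growing exponentially in the dimension. We derive an exact formula, in terms of Gaussian projection probabilities, for the variation of the extremal coefficients along this curve. As a by-product, the population size is shown to be identifiable in the multivariate probit capture--recapture model with three or more lists and an arbitrary positive definite correlation matrix.
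\end{abstract}

\section{Introduction}

Extreme-value models are used to estimate the probability that many variables are large together, but in high dimensions they are often fitted to pairs or triples of variables only \citep{PRS,HD}. No parameter is lost in this way for the model of \citet{HR}, which is determined by its bivariate margins. For richer families this has to be checked. If two members share their low-dimensional margins, a composite likelihood cannot separate them, however large the sample.

\citet{KB} extended the common factor model of \citet{KHG} so that the factor reaches a component only when a latent Gaussian variable exceeds a threshold. The limits include Marshall--Olkin distributions, mixtures of H\"usler--Reiss distributions and skewed versions of the latter. Identifiability is delicate here. A shock that reaches no component leaves no trace in the extremes, and the overall frequency of shocks is removed when the margins are standardised. Can the extremes nevertheless reveal the thresholds and the latent correlations, and margins of which order are needed?

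Existing work does not answer this question. \citet{KB} note that one bivariate submodel has redundant parameters, and compare pairwise and triplewise estimators numerically. \citet{ZSB} constrain the slant of the skewed Brown--Resnick process to improve its identifiability, while the consistency theorem of \citet{MKS} for mixture models takes injectivity of the parametrisation as an assumption. \citet{WAAG} show that the related unified skew-normal distributions are invariant under relabelling of their latent variables. A similar difficulty with an unobserved class arises in capture--recapture studies. There, \citet{Link} showed that the population size need not be identifiable, and \citet{HMZ} and \citet{AG} obtained positive results for certain mixture and latent class models. Probit models have been used in that setting \citep{MBDL}, but we know of no identifiability theorem for an unrestricted correlation matrix.

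In this manuscript we give a complete answer, assuming only that no two truncation variables have correlation $-1$. Our main result, Proposition~\ref{main}, states that the trivariate margins determine the limiting distribution. They determine its natural parameters too, with two exceptions. The first consists of degenerate models, for which only a ratio of frequencies matters. The second is less expected: certain models built on a random walk have exactly two representations. The proof rests on a Gaussian comparison formula (Proposition~\ref{deriv}) and on a geometric argument that makes it global for triples (Proposition~\ref{triple}).

Section~\ref{sec:back} sets up the models and their parameters. Section~\ref{sec:id} states the identifiability results, Section~\ref{sec:inf} draws consequences for inference, and Section~\ref{sec:conc} concludes. The longer proofs are collected in Appendix~\ref{sec:app}.

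\section{Background}\label{sec:back}

Write $\II=\{1,\ldots,d\}$. We denote by $\Phi_k(\cdot;R)$ and $\phi_k(\cdot;R)$ the cdf and density of a centred $k$-variate normal distribution with correlation matrix $R$. A subscript $A\subseteq\II$ selects a subvector or a principal submatrix.

\subsection{Additive factor models and their limits}

Let $(\ZZ,\ZZ^*)$ be a centred normal vector in $\mathbb R^{2d}$ with unit variances and a possibly singular correlation matrix, and let $V_0$ be independent of it. The model of \citet{KB} is
\begin{equation}\label{model}
X_i=Z_i+\alpha_i^{-1}V_0\,\mathbf 1(Z_i^*>c_i),\qquad \alpha_i>0,\quad c_i\in\mathbb R,\quad i\in\II .
\end{equation}
We call the event $\{Z_i^*>c_i\}$ the $i$-th \emph{gate}. Let $R=(\rho_{ij})$ be the correlation matrix of $\ZZ^*$. Throughout, we assume that $\rho_{ij}>-1$ for all $i,j$.

Put $W_i=\alpha_iZ_i$ if $V_0$ is unit exponential, and $W_i=0$ if $V_0$ is heavy-tailed as in Proposition~1 of \citet{KB}. Define
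\[
\lambda_{ij}^2=\Var(W_i-W_j),\qquad \tau_{ki}=\Cov(Z_k^*,W_i)-c_k,\qquad \zeta_i=\Phi(\tau_{ii}).
\]
In both cases the stable tail dependence function of $\mathbf X$ is
\begin{equation}\label{stdf}
\ell(\bm x)=\E\max_{i\in\II}x_iY_i,\qquad Y_i=\zeta_i^{-1}M_i\,\mathbf 1(Z_i^*>c_i),\qquad M_i=e^{W_i-\Var(W_i)/2}.
\end{equation}
For a heavy-tailed factor, this restates the cited proposition, and the limit is of the type of \citet{MO}. For an exponential factor, the event that $\alpha_iX_i>\alpha_i^2/2+\log(n\zeta_i/x_i)$ for some $i$ agrees with $\{e^{V_0}\max_ix_iY_i>n\}$ up to a probability $o(1/n)$. The latter event has probability $n^{-1}\E\min(n,\max_ix_iY_i)$, and $\E Y_i=1$, which gives \eqref{stdf}.

By a \emph{parameter} we mean a triple
\[
\tht=(\Lambda,T,R),\qquad \Lambda=(\lambda_{ij}),\quad T=(\tau_{ki}),
\]
generated in this way by some $\cc$ and some centred normal vector $(\WW,\ZZ^*)$. Adding the same independent normal variable to every $W_i$ leaves $\tht$ unchanged, so every parameter arises from \eqref{model} with an exponential factor. Quantities attached to a second parameter $\tilde\tht$ carry a tilde.

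\subsection{Margins and Laplace transforms}

The $A$-margin of the limit is described by $\ell_A(\bm x)=\E\max_{i\in A}x_iY_i$. For $\bm t\in\mathbb R^A$ with $\sum_it_i=1$, let $L_A(\bm t)=\E(\prod_{i\in A}Y_i^{t_i};\,\min_{i\in A}Y_i>0)$. Under the exponential tilt by $\sum_it_iW_i$, the vector $\ZZ^*_A-\cc_A$ has mean $T_A\bm t$ and covariance $R_A$. Hence
\begin{equation}\label{LA}
L_A(\bm t)=\exp\Big(-\frac12\sum_{i<j}t_it_j\lambda_{ij}^2\Big)\,\Phi_{|A|}(T_A\bm t;R_A)\prod_{i\in A}\zeta_i^{-t_i}.
\end{equation}
Such transforms are a standard tool \citep{KSH,MSS}. We need the following version, which allows zero components.

\begin{prop}\label{laplace}
Two models of the form \eqref{stdf} have the same $A$-margin if and only if $L_B=\tilde L_B$ for all nonempty $B\subseteq A$. In particular, $\ell$ depends on the model only through $\tht$.
\end{prop}

\noindent\textbf{Proof:} The function $\ell_A$ determines the exponent measure $\nu=\int_0^\infty\Pr(r\mathbf Y_A\in\cdot)\,r^{-2}\d r$ away from the origin. It therefore determines $\E F(\mathbf Y_A)=\nu(F>1)$ for every measurable $F\geq0$ that is homogeneous of order one, and so determines $L_B$. Conversely, fix $i\in B$. Then $L_B$ is the everywhere finite Laplace transform of $\{\log(Y_j/Y_i)\}_{j\in B\setminus\{i\}}$ under the finite measure $Y_i\mathbf 1(\min_BY_j>0)\,\d\!\Pr$. It thus determines $\E\min_{j\in B}x_jY_j$, and inclusion--exclusion gives $\ell_A$. \hfill$\Box$

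\medskip
The original quantities in \eqref{model} can consequently be recovered, at best, through $\tht$.

\section{Identifiability of the limiting distributions}\label{sec:id}

\subsection{Two sources of ambiguity}

We call $\tht$ \emph{decoupled} if $\tau_{ki}=\tau_{kk}$ for all $k,i$, that is, if $\ZZ^*$ is independent of the differences $W_i-W_j$. This covers the heavy-tailed case and every model with $\ZZ$ independent of $\ZZ^*$. For a decoupled parameter we may, and always do, take $\WW$ independent of $\ZZ^*$ and $c_k=-\tau_{kk}$.

The first ambiguity comes from making all the gates rarer by a common factor. Let $\tht$ be decoupled, put $p_{ij}=\Phi_2(-c_i,-c_j;\rho_{ij})$, and let $m_0=\max_{i\ne j}(\zeta_i+\zeta_j-p_{ij})<1$. For $m>m_0$, the equations
\begin{equation}\label{curve}
\Phi\{-c_i(m)\}=\zeta_i/m,\qquad \Phi_2\{-c_i(m),-c_j(m);\rho_{ij}(m)\}=p_{ij}/m
\end{equation}
have a unique solution with $\rho_{ij}(m)\in(-1,1]$, because $\Phi_2$ increases strictly between the Fr\'echet bounds as the correlation increases. Note that $\rho_{ij}(m)=1$ either for all $m$ or for none. Let $\mathcal M$ be the set of $m>m_0$ for which $R(m)$ is positive semidefinite. For $m\in\mathcal M$, let $\tht(m)$ be the decoupled parameter given by $\Lambda$, $\cc(m)$ and $R(m)$, and let $\ell^{(m)}$ be its stable tail dependence function. Thus $\tht(1)=\tht$.

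Whenever $R_A(m)$ is positive semidefinite, define
\[
U_A(m)=m\,\big[1-\Phi_{|A|}\{\cc_A(m);R_A(m)\}\big].
\]
This is $m$ times the probability that some gate in $A$ occurs. By \eqref{curve}, it is constant in $m$ when $|A|\le2$. Writing the expectation in \eqref{stdf} as an integral of tail probabilities and conditioning on $\WW$, we get
\begin{equation}\label{choquet}
\ell^{(m)}(\bm x)=\sum_{\emptyset\ne A\subseteq\II}w_A(\bm x)U_A(m),\qquad w_A(\bm x)=\int_0^\infty\Pr\big[\{i:x_iM_i>\zeta_iu\}=A\big]\,\d u .
\end{equation}
The weights are nonnegative and do not depend on $m$, and $w_\II(\bm x)>0$ for $\bm x>\bm0$. The same formula applies to each margin. In particular, all the $\tht(m)$ have the same bivariate margins.

We call a decoupled parameter \emph{degenerate} if its gates are nested (all $\rho_{ij}=1$), or if at most two of them are distinct. In that case $\mathcal M=(m_0,\infty)$, and every union of gates is a union of at most two. Hence $\ell^{(m)}$ does not depend on $m$ at all.

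The second ambiguity is discrete. We call $\tht$ a \emph{staircase} if, for some real numbers $a\ne b$ and some nonconstant map $o:\II\to\mathbb N$,
\[
\rho_{ki}=\mathbf 1\{o(i)=o(k)\},\qquad \tau_{ki}=a+(b-a)\,\mathbf 1\{o(i)>o(k)\}.
\]
Its \emph{twin} has the same $\Lambda$ and $R$, with $>$ replaced by $\geq$ in the formula for $\tau_{ki}$. The twin has the staircase form for the reversed order, with $a$ and $b$ interchanged.

\begin{prop}\label{twin}
The twin of a staircase is a parameter, and it has the same stable tail dependence function.
\end{prop}

\noindent\textbf{Proof:} Put $\delta=b-a$ and $\tilde W_i=W_i+\delta Z_i^*$. Then $\tilde\tau_{ki}=\tau_{ki}+\delta\rho_{ki}$, as required. If $o(i)=o(j)$, then $\tilde\lambda_{ij}=\lambda_{ij}$ since $Z_i^*=Z_j^*$. If $o(i)<o(j)$, then
\[
\tilde\lambda_{ij}^2=\lambda_{ij}^2+2\delta^2+2\delta\{(\tau_{jj}-\tau_{ji})-(\tau_{ij}-\tau_{ii})\}=\lambda_{ij}^2 .
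\]
Now suppose that $o$ takes the values $o_1<\cdots<o_r$ on $A$. Let $s_l$ be the sum of the $t_i$ with $o(i)>o_l$, so that $s_r=0$, and put $s_0=1$. Without its exponential factor, \eqref{LA} equals $\prod_{l=1}^r\Phi(a+\delta s_l)/\Phi(a)$ for the staircase, and $\prod_{l=1}^r\Phi(a+\delta s_{l-1})/\Phi(b)$ for the twin. Both reduce to $\prod_{l=1}^{r-1}\Phi(a+\delta s_l)$, and Proposition~\ref{laplace} applies. \hfill$\Box$

\medskip
\noindent\textbf{Remark 1:} For independent $Z_i^*$ and $c_i=-a$, the random walks $W_i=\delta\sum_{k<i}Z_k^*$ and $\tilde W_i=\delta\sum_{k\le i}Z_k^*$ give twins. The extremes cannot tell whether a gate is driven by the step that follows it or the step that precedes it. Adding an independent normal vector to both walks gives twins for which the law of $(\ZZ,\ZZ^*)$ is nonsingular.

\subsection{Bivariate margins}

The next result shows that a pair of variables admits no other ambiguity.

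\begin{prop}\label{pair}
Suppose that $\tht$ and $\tilde\tht$ have the same $\{i,j\}$-margin. Then $\tilde\lambda_{ij}=\lambda_{ij}$, and there is $C>0$ with $\tilde\zeta_i=C\zeta_i$ and $\tilde\zeta_j=C\zeta_j$. Moreover, one of the following holds for their restrictions to $\{i,j\}$:
\begin{enumerate}[(a)]
\item both are decoupled, and $\tilde p_{ij}=Cp_{ij}$;
\item neither is decoupled, they are equal, and $C=1$;
\item they are twin staircases, and $C=\Phi(b)/\Phi(a)\ne1$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app-pair}. \hfill$\Box$

\begin{corol}\label{pairs}
If $\tht$ is decoupled, the parameters with the same bivariate margins are exactly the $\tht(m)$, $m\in\mathcal M$. Otherwise, at most one other parameter has the same bivariate margins, and there is none unless every pair that is not decoupled is a staircase.
\end{corol}

\noindent\textbf{Proof:} The constant $C$ is the same for all pairs, and it determines every bivariate restriction of $\tilde\tht$. If $\tht$ is decoupled, case (a) holds throughout and gives \eqref{curve} with $m=1/C$. Here $m>m_0$, since the union of two gates has probability less than one. If some pair is not decoupled, then $C=1$, unless that pair is a staircase and $C=\Phi(b)/\Phi(a)$. \hfill$\Box$

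\subsection{Trivariate margins}

Along the curve \eqref{curve}, the thresholds and correlations increase. Both changes reduce the probability that some gate occurs, the second by the inequality of \citet{Slepian}. For one or two gates, the factor $m$ in $U_A$ compensates exactly. For more gates it overcompensates, by an amount with a geometric meaning.

Suppose that $R_A(m)$ is positive definite and that $\ZZ_A^*$ has this correlation matrix. Project $\ZZ_A^*$ onto the orthant $\{\bm z\le\cc_A(m)\}$ in the Mahalanobis norm, and let $N_A$ be the number of constraints that are active at the projection. When $\cc_A(m)=\bm0$, the probabilities of the values of $N_A$ are the chi-bar-squared weights of \citet{Kudo}.

\begin{prop}\label{deriv}
Let $\tht$ be decoupled. At every $m$ for which $R_A(m)$ is positive definite,
\begin{equation}\label{key}
U_A'(m)=\Pr(N_A\geq3),
\end{equation}
and this is positive if $|A|\geq3$. Hence, for $d\geq3$ and $\bm x>\bm0$, $\ell^{(m)}(\bm x)$ is strictly increasing on every interval on which $R(m)$ is positive definite.
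\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app-deriv}. \hfill$\Box$

\medskip
This gives local identifiability only, as the curve might leave the set of correlation matrices and return later. For triples, that cannot happen.

\begin{prop}\label{triple}
Let $\tht$ be decoupled, and let $A$ index three gates that are distinct and not nested. Suppose that $m_0<m_1<m_2$ and that $R_A(m_1)$ and $R_A(m_2)$ are positive semidefinite. Then $R_A(m)$ is positive definite for $m_1<m<m_2$, and $U_A(m_1)<U_A(m_2)$.
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app-triple}. \hfill$\Box$

\medskip
We can now state the main result.

\begin{prop}\label{main}
Let $d\geq3$. Two distinct parameters $\tht$ and $\tilde\tht$ have the same trivariate margins if and only if
\begin{enumerate}[i)]
\item $\tht$ is decoupled and degenerate, and $\tilde\tht=\tht(m)$ for some $m>m_0$; or
\item $\tht$ and $\tilde\tht$ are twin staircases.
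\end{enumerate}
In both cases $\ell=\tilde\ell$. Thus, within the family \eqref{stdf}, the trivariate margins always determine the limiting distribution, and they determine $\tht$ outside these two cases.
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app-main}. \hfill$\Box$

\medskip
\noindent\textbf{Remark 2:} For a decoupled parameter that is not degenerate, much less is needed. By \eqref{choquet} and Proposition~\ref{triple}, $\tht$ is determined by the bivariate margins and a single number, the extremal coefficient $\ell_A(1,1,1)$ of any three distinct gates that are not nested.

\section{Consequences for inference}\label{sec:inf}

\subsection{Composite likelihoods}

A pairwise likelihood is constant on each of the sets described in Corollary~\ref{pairs}. By Proposition~\ref{main}, passing to triples removes every ambiguity that the full distribution could remove. We now specialise to the three models fitted by \citet{KB}. Their Submodels~1 and~2 have $\ZZ$ independent of $\ZZ^*$, with $\rho_{ij}=1$ and $\rho_{ij}=\rho^*$, respectively, for $i\neq j$. Their skew-H\"usler--Reiss model has a single gate shared by all components, so that $\tau_{ki}=\tau_i$ does not depend on $k$.

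\begin{corol}\label{sub}
Let $d\geq3$.
\begin{enumerate}[i)]
\item In Submodel~1 with unconstrained thresholds, the limit determines $\Lambda$ and the ratios $\zeta_i/\zeta_j$, and nothing more.
\item In Submodel~2 with $\rho^*<1$, the trivariate margins determine $(\Lambda,\cc,\rho^*)$. Within the submodel, the bivariate margins do so if and only if the thresholds are not all equal.
\item In the skew-H\"usler--Reiss model, the bivariate margins determine $(\Lambda,\tau_1,\ldots,\tau_d)$ unless the $\tau_i$ are all equal. In that case the limit is H\"usler--Reiss, whatever their common value.
\end{enumerate}
\end{corol}

\noindent\textbf{Proof:} Part i) is the degenerate case. The first claim of ii) follows from Proposition~\ref{main}. If the thresholds are equal, then $R(m)$ is an equicorrelation matrix whose correlation increases with $m$, by \eqref{ode} below. So $\tht(m)$ lies in the submodel for all $m\geq1$. If, say, $c_1\neq c_2$, then $\rho_{13}(m)=\rho_{23}(m)$ for only one $m$, by Step~1 of Appendix~\ref{app-triple}. In iii), no pair is a staircase, and $\tht$ is decoupled exactly when the $\tau_i$ are equal. The claim follows from Corollary~\ref{pairs} and \eqref{stdf}. \hfill$\Box$

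\medskip
Part iii) shows that a test of the H\"usler--Reiss model against its skewed version has a parameter that is unidentified under the null hypothesis. The usual regularity conditions for the likelihood ratio test therefore fail.

\medskip
\noindent\textbf{Example:} The ambiguity in part ii) can be severe. Fix any $\Lambda$, and compare independent gates of probability $2/3$ with gates having $c_i=0$ and $\rho^*=1/2$. The pairs $(\zeta_i,p_{ij})$ are $(2/3,4/9)$ and $(1/2,1/3)$, so the two models lie on one curve, with $m=4/3$. All their bivariate margins coincide. However, $r$ given gates occur together with probability $(2/3)^r$ in the first model and $1/(r+1)$ in the second. The joint tail coefficient $\E\min_{i\in A}Y_i$ of $r$ variables is therefore larger in the second model by the factor
\[
\frac{2}{r+1}\Big(\frac32\Big)^{r-1}.
\]
This is $9/8$ for $r=3$, about $211$ for $r=20$, and about $1.7\times10^7$ for $r=50$.

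\subsection{Capture--recapture data}

Suppose that a member of a population appears on list $i$ when $Z_i^*>c_i$, and that members on no list are unobserved. The population size is called identifiable if the law of the observed patterns determines the probability of being missed \citep{Link}.

\begin{corol}\label{cr}
If $d\geq3$ and $R$ is positive definite, the law of $\{i:Z_i^*>c_i\}$, conditional on this set being nonempty, determines $\cc$ and $R$. In particular, the population size is identifiable. More generally, this holds whenever three of the gates are distinct and not nested.
\end{corol}

\noindent\textbf{Proof:} If $(\tilde\cc,\tilde R)$ gives the same conditional law, its probabilities of nonempty patterns are those of $(\cc,R)$ divided by some $m$. Then $(\tilde\cc,\tilde R)=(\cc(m),R(m))$ and $U_A(m)=U_A(1)$ for every $A$. Proposition~\ref{triple} forces $m=1$. \hfill$\Box$

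\medskip
For three lists there are six parameters and six degrees of freedom, so the number of lists cannot be reduced. The corollary is a probit counterpart of the identification of the log-linear model without three-way interaction \citep{Fienberg}. As there, the conclusion relies on the assumed model for the unobserved class.

\section{Conclusion}\label{sec:conc}

We have listed all the parameter values of the additive factor model \eqref{model} that share an extreme-value limit, and shown that triples of variables are always sufficient, and sometimes necessary, to determine that limit. Dependence between the gates and the Gaussian noise helps identification: it leaves at most two parameters with given bivariate margins. Without it, pairs cannot reveal how often the gates occur unless further constraints are imposed.

Two questions remain. We do not know whether $\mathcal M$ is always an interval when $d\geq4$, and so the ordering of the full functions $\ell^{(m)}$ is established only along intervals. None of the identifiability results depends on this. Also, we have not studied rates of estimation. For three independent gates the derivative \eqref{key} is $\zeta_1\zeta_2\zeta_3$, which suggests that identification is weak when the gates are rare.

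\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Proposition \ref{pair}}\label{app-pair}

Take $\{i,j\}=\{1,2\}$, and drop the subscripts of $\rho$ and $\lambda$. Put
\[
\mu_l(t)=(1-t)\tau_{l1}+t\tau_{l2},\qquad h(t)=\Phi_2\{\mu_1(t),\mu_2(t);\rho\}>0 .
\]
Note that $\zeta_1=\Phi\{\mu_1(0)\}$ and $\zeta_2=\Phi\{\mu_2(1)\}$. By Proposition~\ref{laplace} and \eqref{LA}, $\tilde h=e^Qh$ on $\mathbb R$, where
\[
Q(t)=\tfrac12t(1-t)(\tilde\lambda^2-\lambda^2)+(1-t)\log(\tilde\zeta_1/\zeta_1)+t\log(\tilde\zeta_2/\zeta_2).
\]
The first assertion of the proposition says that $Q$ is a constant, $\log C$. If both parameters are decoupled, $h$ and $\tilde h$ are constant and we obtain (a). By symmetry, assume from now on that $\tht$ is not decoupled.

\medskip
\noindent\emph{Step 1: a representation of $h$.} Choose unit vectors $\bm u_1,\bm u_2\in\mathbb R^2$ with $\bm u_1^\top\bm u_2=\rho$, and $s>0$, such that $\mu_l$ has slope $s\,\bm u_l^\top\bm e_1$. If $\rho=1$, the two slopes are equal and we take $\bm u_1=\bm u_2=\pm\bm e_1$. For a standard normal vector $\bm\xi$ in the plane,
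\[
h(t)=\Pr(\bm\xi+st\bm e_1\in K),\qquad K=\{\bm z:\bm u_l^\top\bm z+\mu_l(0)>0,\ l=1,2\}.
\]
The set $K$ is a wedge if $\rho<1$, and a half-plane with vertical boundary if $\rho=1$. Let $x_0$ be the abscissa of its apex or boundary, and put $S(x)=\Pr\{(x_0+x/s,\xi_2)\in K\}$. Then
\begin{equation}\label{rep}
h(t)=e^{sx_0t-s^2t^2/2}\int e^{tx}f(x)\,\d x,\qquad f(x)=s^{-1}\phi(x_0+x/s)S(x).
\end{equation}
We identify $K$ with its reflection in the horizontal axis. The function $S$ then has one of three forms, where $\beta_1\neq\beta_2$ and $\epsilon=\pm1$:
\begin{align*}
\text{(I)}\quad&S(x)=\Phi\{y+\min(\beta_1x,\beta_2x)\},\\
\text{(II)}\quad&S(x)=\Phi(y+\beta x)\,\mathbf 1(\epsilon x>0),\\
\text{(III)}\quad&S(x)=|\Phi(y+\beta_1x)-\Phi(y+\beta_2x)|\,\mathbf 1(\epsilon x>0).
\end{align*}
These correspond to second coordinates of $\bm u_1,\bm u_2$ whose product is positive, zero or negative. The half-plane is of form (II) with $\beta=0$ and $y=\infty$. In every case, $f$ is analytic away from $0$ and has a jump or a corner at $0$.

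\medskip
\noindent\emph{Step 2: $Q$ is constant.} If $\tilde\tht$ were decoupled, the Laplace transform of $f$ would be the exponential of a polynomial of degree at most two. Then $f$ would be a multiple of a normal density, which it is not. So \eqref{rep} also holds for $\tilde h$.

The Laplace transforms of $f$ and $\tilde f$ differ by the exponential of a polynomial of degree at most two. Hence one of these functions is a multiple of the other convolved with a possibly degenerate normal law. Both have their only singularity at $0$, so this law is the point mass at $0$. Thus $\tilde f=Cf$ away from $0$ for some $C>0$, and $\tilde S=e^{Q_1}S$, where
\[
e^{Q_1(x)}=C\,\frac{\tilde s\,\phi(x_0+x/s)}{s\,\phi(\tilde x_0+x/\tilde s)}.
\]

We show that the polynomial $Q_1$ is constant, by Liouville's classical argument that $\Phi$ is not elementary. Work on a half-line, $x>0$ or $x<0$, on which $S>0$. The claim is clear if $S$ and $\tilde S$ are both constant there, so by symmetry suppose that $S$ is not. Both $S'$ and $\tilde S'$ are linear combinations of normal densities, and $Q_1'S=e^{-Q_1}\tilde S'-S'$. If $Q_1'\not\equiv0$, it follows that $S=\sum_qr_qe^q$ on an interval. Here the sum is finite, the $r_q$ are rational functions, and the $q$ are distinct real polynomials vanishing at $0$.

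The functions $e^q$ are linearly independent over the rational functions, as one sees by analytic continuation and comparison of growth at infinity. Differentiating and comparing with the expression of $S'$ in normal densities shows that $r_q'+q'r_q$ is a nonzero constant for some $q$ of degree two. This is impossible. A pole of $r_q$ produces a pole of higher order, and a nonzero polynomial $r_q$ produces a polynomial of positive degree.

Hence $Q_1$ is constant, which gives $\tilde s=s$ and $\tilde x_0=x_0$. Consequently
\[
\tilde S=CS,\qquad \tilde h=Ch,\qquad \tilde\lambda=\lambda,\qquad \tilde\zeta_l=C\zeta_l\quad(l=1,2).
\]

\medskip
\noindent\emph{Step 3: comparison of $K$ and $\tilde K$.} The three forms are distinguished by their support and by continuity at $0$. So $S$ and $\tilde S$ have the same form, and the same $\epsilon$ in forms (II) and (III).

First observe that if $C=1$ and $K=\tilde K$ is a wedge, then (b) holds. Indeed, $\tilde\rho=\rho$ and $\{\tilde\mu_1,\tilde\mu_2\}=\{\mu_1,\mu_2\}$. If the labels are interchanged, $\tilde\zeta_1=\zeta_1$ gives $\mu_2(0)=\mu_1(0)$ and $\tilde\zeta_2=\zeta_2$ gives $\mu_1(1)=\mu_2(1)$. So $\mu_1=\mu_2$ and the interchange has no effect.

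\emph{Form (I), or form (II) with $\beta\ne0$.} On some half-line we have an identity $\Phi(\tilde y+\tilde\beta x)=C\Phi(y+\beta x)$ with $\beta\ne0$. It extends analytically to $\mathbb R$, and taking suprema gives $C=1$. Then $\tilde S=S$, so $\tilde K=K$.

\emph{Form (III).} On the support, $S'(x)=\pm\{\beta_1\phi(y+\beta_1x)-\beta_2\phi(y+\beta_2x)\}$. This is a combination of one or two distinct normal densities with coefficients $\pm1$, except when $y=0$ and $\beta_1=-\beta_2$. In that case $K$ is symmetric about the horizontal axis, and there is one density with coefficient $\pm2$. Distinct normal densities are linearly independent, so $C\in\{1/2,1,2\}$.

If $C=2$, then $\tilde K$ is symmetric, so $\tilde\mu_1=\tilde\mu_2$. Also $S'$ consists of the same single density, so $K$ is the upper or lower half of $\tilde K$. The two wedges share a bounding half-plane, whence $\mu_l=\tilde\mu_l$ and $\zeta_l=\tilde\zeta_l$ for some $l$. This contradicts $C=2$, and $C=1/2$ is excluded by symmetry.

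If $C=1$, the densities determine the pairs $\pm(y,\beta_l)$ with $\beta_l\neq0$. When $y\ne0$, this fixes $K$ up to reflection. When $y=0$, the coefficients also determine the sign of $\beta_1\beta_2$, and the same is true. So $\tilde K=K$.

\emph{Form (II) with $\beta=0$.} Then $\tilde\beta=0$ as well. Put $\mu(t)=\epsilon(st-x_0)$. Either $\rho=1$ and $h=\Phi(\mu)$, or $\rho=0$ and, for some $\{l,l'\}=\{1,2\}$,
\[
\mu_l=\mu,\qquad \mu_{l'}\text{ is constant},\qquad h=\zeta_{l'}\Phi(\mu).
\]
The same alternative holds for $\tilde\tht$, with the same $\mu$.

If $\rho=\tilde\rho=1$, then $C=1$. The four functions $\mu_l,\tilde\mu_l$ have the same slope, and $\tilde\zeta_l=\zeta_l$ gives (b). If $\rho=0$ and $\tilde\rho=1$, then $C=1/\zeta_{l'}$ and $\tilde\zeta_{l'}=1$, which is impossible; the reverse case is symmetric. If $\rho=\tilde\rho=0$ with the same $l$, then $\tilde\zeta_l=\zeta_l$, so $C=1$ and (b) holds.

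Finally, let $\rho=\tilde\rho=0$ and, after relabelling, $\mu_1=\tilde\mu_2=\mu$. Comparing $h$ and $\tilde h$ gives $C\zeta_2=\tilde\zeta_1=C\zeta_1$. Hence $\zeta_1=\zeta_2$ and $\tilde\zeta_1=\tilde\zeta_2$. With $a=\mu(0)$ and $b=\mu(1)\ne a$, we obtain
\[
T=\begin{pmatrix}a&b\\a&a\end{pmatrix},\qquad \tilde T=\begin{pmatrix}b&b\\a&b\end{pmatrix},
\]
which is (c). \hfill$\Box$

\subsection{Proof of Proposition \ref{deriv}}\label{app-deriv}

We suppress the argument $m$, and write a dot for $\d/\d m$. For $B\subseteq A$, let
\[
\omega_B=\Pr\{R_B^{-1}(\ZZ_B^*-\cc_B)>\bm0\},\qquad \pi_{A|B}=\Pr(\ZZ^*_{A\setminus B}\le\cc_{A\setminus B}\mid\ZZ_B^*=\cc_B),
\]
with $\omega_\emptyset=\pi_{A|A}=1$. We use the decomposition of \citet{Kudo}. By the Karush--Kuhn--Tucker conditions, the active set of the projection is $B$ when, up to a null event,
\[
R_B^{-1}(\ZZ_B^*-\cc_B)>\bm0\quad\text{and}\quad \ZZ^*_{A\setminus B}-R_{A\setminus B,B}R_B^{-1}(\ZZ_B^*-\cc_B)<\cc_{A\setminus B}.
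\]
The vector in the second condition is independent of $\ZZ_B^*$, and has the law of $\ZZ^*_{A\setminus B}$ given $\ZZ_B^*=\cc_B$. The active set is therefore $B$ with probability $\omega_B\pi_{A|B}$. With $G=\Phi_{|A|}(\cc_A;R_A)=\pi_{A|\emptyset}$, we obtain
\begin{equation}\label{unity}
1-G=\sum_i\omega_i\pi_{A|i}+\sum_{i<j}\omega_{ij}\pi_{A|ij}+\Pr(N_A\geq3).
\end{equation}

Put $\phi_{ij}=\phi_2(c_i,c_j;\rho_{ij})$. We have $\partial G/\partial c_i=\phi(c_i)\pi_{A|i}$, and the identity of \citet{Plackett} gives $\partial G/\partial\rho_{ij}=\phi_{ij}\pi_{A|ij}$. The first equation in \eqref{curve} gives $m\phi(c_i)\dot c_i=\Phi(-c_i)=\omega_i$. Keep these thresholds, and let $R_A$ follow \emph{any} differentiable path of positive definite correlation matrices. Then \eqref{unity} yields
\begin{equation}\label{general}
\frac{\d}{\d m}\{m(1-G)\}=\Pr(N_A\geq3)+\sum_{i<j}\pi_{A|ij}\,(\omega_{ij}-m\phi_{ij}\dot\rho_{ij}).
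\end{equation}

Now take the path \eqref{curve}, which is smooth by the implicit function theorem. For $A=\{i,j\}$ the left-hand side of \eqref{general} vanishes, so $m\phi_{ij}\dot\rho_{ij}=\omega_{ij}$. Substituting this in \eqref{general} for a general $A$ proves \eqref{key}. If $|A|\geq3$, then $\Pr(N_A\geq3)\geq\omega_A>0$. The last assertion follows from \eqref{choquet}. \hfill$\Box$

\subsection{Proof of Proposition \ref{triple}}\label{app-triple}

Let $A=\{1,2,3\}$ and $\gamma_{ij}=\arccos\rho_{ij}\in[0,\pi)$. Recall that $R_A$ is positive semidefinite if and only if the three angles satisfy the triangle inequalities and have sum at most $2\pi$. It is positive definite if and only if these four inequalities are strict.

\medskip
\noindent\emph{Step 1: the motion of the angles.} Define $g_n(c)=\int_0^\infty r^ne^{-cr-r^2/2}\,\d r$. Then
\[
g_0(c)=\Phi(-c)/\phi(c),\qquad g_n'=-g_{n+1},\qquad g_0(c)-cg_1(c)=g_2(c)>0,
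\]
the last by integration by parts. For $0<\gamma<\pi$, put
\[
J(c_i,c_j,\gamma)=\int_0^\gamma g_1\Big\{\frac{c_i\sin(\gamma-\psi)+c_j\sin\psi}{\sin\gamma}\Big\}\,\d\psi .
\]
This is positive and strictly decreasing in $c_i$ and $c_j$. For $B=\{i,j\}$ and correlation $\cos\gamma$, the vector $R_B^{-1}(\ZZ_B^*-\cc_B)$ has density $\phi_{ij}\sin^2\gamma\,\exp(-\cc_B^\top\bm y-\bm y^\top R_B\bm y/2)$. The substitution $\bm y=r(\sin(\gamma-\psi),\sin\psi)^\top/\sin\gamma$ has Jacobian $r/\sin\gamma$ and gives $\bm y^\top R_B\bm y=r^2$. Hence $\omega_{ij}=\phi_{ij}\sin\gamma\,J(c_i,c_j,\gamma)$.

For any differentiable angle $\gamma(m)\in(0,\pi)$, equation \eqref{general} now reads
\begin{equation}\label{angle}
\frac{\d}{\d m}\big[m\{1-\Phi_2(c_i,c_j;\cos\gamma)\}\big]=\phi_2(c_i,c_j;\cos\gamma)\sin\gamma\,\{J(c_i,c_j,\gamma)+m\dot\gamma\}.
\end{equation}
In particular, along \eqref{curve} and for $\gamma_{ij}>0$,
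\begin{equation}\label{ode}
m\dot c_i=g_0(c_i),\qquad m\dot\gamma_{ij}=-J(c_i,c_j,\gamma_{ij}).
\end{equation}

Suppose that $c_1<c_2$, an ordering that does not depend on $m$, and that $\gamma_{13}$ and $\gamma_{23}$ are positive. By \eqref{ode}, $\gamma_{13}-\gamma_{23}$ has a negative derivative at each of its zeros, so it has at most one zero.

This excludes $\gamma_{12}=0$ under the hypotheses of the proposition. For then $c_1\neq c_2$, because the gates are distinct. Also $\gamma_{13}=\gamma_{23}$ at both $m_1$ and $m_2$, and these angles are positive because the gates are not nested. By symmetry, all three angles are positive. They are strictly decreasing by \eqref{ode}, so their sum is less than $2\pi$ for $m>m_1$.

By symmetry again, it remains to show that $\gamma_{13}<\sigma:=\gamma_{12}+\gamma_{23}$ at a given $m^*\in(m_1,m_2)$. This is clear if $\sigma(m^*)\geq\pi$. Otherwise, we may assume that $\sigma<\pi$ on $[m_1,m_2]$ and that $\gamma_{13}\le\sigma$ at both endpoints. Indeed, if $\sigma(m_1)\geq\pi$, replace $m_1$ by a point slightly to the right of the solution of $\sigma=\pi$.

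\medskip
\noindent\emph{Step 2: a coplanar comparison.} Put $\psi_1=0$, $\psi_2=\gamma_{12}$ and $\psi_3=\sigma$. For each $m$, let $\eta(\psi)$ solve $\eta''+\eta=0$ with $\eta(\psi_1)=c_1$ and $\eta(\psi_3)=c_3$, where primes denote derivatives in $\psi$. Define
\[
\Delta(m)=c_2-\eta(\psi_2),\qquad U^\circ(m)=m\{1-\Phi_2(c_1,c_3;\cos\sigma)\}.
\]
The inequality $\gamma_{13}\le\sigma$ is equivalent to $U^\circ(m)\geq U_{\{1,3\}}$, and likewise with strict inequalities. Recall that $U_{\{1,3\}}$ is constant.

Let $\bar\eta$ solve the same differential equation separately on $[\psi_1,\psi_2]$ and $[\psi_2,\psi_3]$, with $\bar\eta(\psi_l)=c_l$ for $l=1,2,3$. Then $\bar\eta-\eta$ has the sign of $\Delta$ throughout $(0,\sigma)$. By \eqref{ode}, $m\dot\sigma=-\int_0^\sigma g_1(\bar\eta)\,\d\psi$, so \eqref{angle} gives
\[
\dot U^\circ=\phi_2(c_1,c_3;\cos\sigma)\sin\sigma\int_0^\sigma\{g_1(\eta)-g_1(\bar\eta)\}\,\d\psi .
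\]
As $g_1$ is strictly decreasing, $\dot U^\circ$ has the sign of $\Delta$.

\medskip
\noindent\emph{Step 3: $\dot\Delta<0$ at every zero of $\Delta$.} At such a point $\bar\eta=\eta$. With $I(\psi)=\int_0^\psi g_1\{\eta(v)\}\,\d v$, equation \eqref{ode} gives $m\dot\psi_l=-I(\psi_l)$ and $m\dot c_l=g_0\{\eta(\psi_l)\}$. Therefore
\[
m\frac{\d}{\d m}\{c_l-\eta(\psi_l)\}=D(\psi_l),\qquad D:=g_0(\eta)+\eta'I-m\,\partial_m\eta .
\]
It follows that $D(0)=D(\sigma)=0$ and $D(\psi_2)=m\dot\Delta$. The function $\partial_m\eta$ solves the same linear equation as $\eta$, and $\{g_0(\eta)+\eta'I\}'=-\eta I$. Hence
\[
D''+D=g_0(\eta)-\eta\,g_1(\eta)=g_2(\eta)>0 .
\]
Since $\sigma<\pi$, this boundary value problem has the unique solution
\[
D(\psi)=-\frac1{\sin\sigma}\int_0^\sigma\sin\{\min(\psi,v)\}\,\sin\{\sigma-\max(\psi,v)\}\,g_2\{\eta(v)\}\,\d v,
\]
which is negative on $(0,\sigma)$. Thus $\dot\Delta<0$.

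\medskip
\noindent\emph{Step 4: conclusion.} By Step~3, $\Delta$ has at most one zero, and is positive before it and negative after it. By Step~2, $U^\circ$ is strictly increasing and then strictly decreasing, where either phase may be absent. Therefore
\[
U^\circ(m^*)>\min\{U^\circ(m_1),U^\circ(m_2)\}\geq U_{\{1,3\}},
\]
and $\gamma_{13}<\sigma$ at $m^*$. So $R_A$ is positive definite on the original open interval. The function $U_A$ is continuous on its closure, and Proposition~\ref{deriv} gives $U_A(m_1)<U_A(m_2)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{main}}\label{app-main}

Sufficiency, and the equality $\ell=\tilde\ell$, follow from \eqref{choquet} and Proposition~\ref{twin}. Conversely, suppose that $\tht\ne\tilde\tht$ have the same trivariate margins. By Proposition~\ref{pair}, $\tilde\Lambda=\Lambda$ and $\tilde\zeta_i=C\zeta_i$ for a common $C$. If $C=1$, all bivariate restrictions agree and $\tht=\tilde\tht$. So $C\ne1$, and every pair is of type (a) or (c).

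Suppose first that all pairs are of type (a). Then $\tht$ is decoupled and $\tilde\tht=\tht(m)$ with $m=1/C\neq1$. If $\tht$ is not degenerate, choose two gates with $\rho_{ij}<1$ and a third gate distinct from both. For this triple $A$, Proposition~\ref{triple} gives $U_A(m)\ne U_A(1)$. By \eqref{choquet} the $A$-margins differ, a contradiction. Hence i) holds.

Suppose now that some pair is of type (c). For any triple $A=\{1,2,3\}$, equation \eqref{LA} gives
\begin{equation}\label{tri}
\Phi_3(\tilde T_A\bm t;\tilde R_A)=C\,\Phi_3(T_A\bm t;R_A),\qquad t_1+t_2+t_3=1 .
\end{equation}
In a pair $\{i,j\}$ of type (c), we have $\tau_{ii}=\tau_{jj}=a$ and $\tilde\tau_{ii}=\tilde\tau_{jj}=b$. The two off-diagonal entries are $a$ and $b$ in some order, and are common to $T$ and $\tilde T$. Overlapping pairs of type (c) thus have the same $a$ and $b$. Put $\delta=b-a$. We distinguish triples by their number of pairs of type (c).

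\emph{Exactly one such pair.} Label it so that $\tau_{12}=b$. Then
\[
T_A\bm t=(a+\delta t_2,\,a,\,\tau_{33})^\top,\qquad \tilde T_A\bm t=(b,\,b-\delta t_1,\,\tilde\tau_{33})^\top .
\]
The two sides of \eqref{tri} depend only on $t_1$ and only on $t_2$, respectively, so both are constant. But the right-hand side tends to $0$ as $\delta t_2\to-\infty$, and to $C\Phi_2(a,\tau_{33};\rho_{23})>0$ as $\delta t_2\to\infty$. This case cannot occur.

\emph{Exactly two such pairs,} say $\{1,3\}$ and $\{2,3\}$. In both models, $Z_3^*$ is independent of $(Z_1^*,Z_2^*)$. Taking $\bm t=(0,0,1)^\top$ in \eqref{tri} and using $C=\Phi(b)/\Phi(a)$, we find
\[
\Phi_2(\tau_{13},\tau_{23};\tilde\rho_{12})=\Phi_2(\tau_{13},\tau_{23};\rho_{12}),
\]
so $\tilde\rho_{12}=\rho_{12}$. The pair $\{1,2\}$ is of type (a) with $C\ne1$, and by \eqref{ode} its correlation changes strictly along its curve unless it equals $1$. Hence $\rho_{12}=\tilde\rho_{12}=1$. Since also $\tau_{11}=\tau_{21}=a$, the first two gates coincide, and the corresponding rows of $T$ are equal.

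\emph{Three such pairs.} Then $R_A$ and $\tilde R_A$ are identity matrices. We exclude the cyclic arrangement $\tau_{12}=\tau_{23}=\tau_{31}=b$, for which \eqref{tri} becomes
\[
\prod_{l=1}^3\Phi(b-\delta t_l)=C\prod_{l=1}^3\Phi(a+\delta t_l).
\]
Take $\bm t=(u,u,1-2u)^\top$ and let $\delta u\to\infty$. The logarithms of the two sides are asymptotic to $-\delta^2u^2$ and $-2\delta^2u^2$, a contradiction.

Write $i\sim j$ if $i=j$ or $\{i,j\}$ is of type (a). By the first case, $\sim$ is an equivalence relation, and it has at least two classes. The pairs of type (c) therefore form a connected graph on $\II$, so $a$ and $b$ are the same throughout. By the second case, the gates within a class coincide, and the rows of $T$ within a class are equal.

Say that the class of $k$ precedes the class of $i$ if $\tau_{ki}=b$. This is well defined, and for two different classes it holds in exactly one direction. By the third case there is no cycle of length three, so the classes are linearly ordered. Taking $o(i)$ to be the rank of the class of $i$ shows that $\tht$ is a staircase. The parameter $\tilde\tht$ differs from it only in having $\tilde\tau_{ki}=b$ for $k\sim i$, so it is the twin, and ii) holds. \hfill$\Box$

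\begin{thebibliography}{99}
\bibitem[Aleshin-Guendel(2020)]{AG} Aleshin-Guendel, S., 2020. On the identifiability of latent class models for multiple-systems estimation. arXiv:2008.09865.
\bibitem[Fienberg(1972)]{Fienberg} Fienberg, S.E., 1972. The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. Biometrika 59, 591--603.
\bibitem[Holzmann et al.(2006)]{HMZ} Holzmann, H., Munk, A., Zucchini, W., 2006. On identifiability in capture--recapture models. Biometrics 62, 934--936.
\bibitem[Huser and Davison(2013)]{HD} Huser, R., Davison, A.C., 2013. Composite likelihood estimation for the Brown--Resnick process. Biometrika 100, 511--518.
\bibitem[H\"usler and Reiss(1989)]{HR} H\"usler, J., Reiss, R.-D., 1989. Maxima of normal random vectors: between independence and complete dependence. Statistics \& Probability Letters 7, 283--286.
\bibitem[Kabluchko et al.(2009)]{KSH} Kabluchko, Z., Schlather, M., de Haan, L., 2009. Stationary max-stable fields associated to negative definite functions. Annals of Probability 37, 2042--2065.
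\bibitem[Krupskii and B\'eranger(2025)]{KB} Krupskii, P., B\'eranger, B., 2025. Parsimonious factor models for asymmetric dependence in multivariate extremes. arXiv:2512.03543.
\bibitem[Krupskii et al.(2018)]{KHG} Krupskii, P., Huser, R., Genton, M.G., 2018. Factor copula models for replicated spatial data. Journal of the American Statistical Association 113, 467--479.
\bibitem[Kud\^o(1963)]{Kudo} Kud\^o, A., 1963. A multivariate analogue of the one-sided test. Biometrika 50, 403--418.
\bibitem[Link(2003)]{Link} Link, W.A., 2003. Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. Biometrics 59, 1123--1130.
\bibitem[Marshall and Olkin(1967)]{MO} Marshall, A.W., Olkin, I., 1967. A multivariate exponential distribution. Journal of the American Statistical Association 62, 30--44.
\bibitem[McClintock et al.(2014)]{MBDL} McClintock, B.T., Bailey, L.L., Dreher, B.P., Link, W.A., 2014. Probit models for capture--recapture data subject to imperfect detection, individual heterogeneity and misidentification. arXiv:1401.3290.
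\bibitem[Molchanov et al.(2014)]{MSS} Molchanov, I., Schmutz, M., Stucki, K., 2014. Invariance properties of random vectors and stochastic processes based on the zonoid concept. Bernoulli 20, 1210--1233.
\bibitem[Mourahib et al.(2025)]{MKS} Mourahib, A., Kiriliouk, A., Segers, J., 2025. A penalized least-squares estimator for extreme-value models with multiple extreme directions. arXiv:2506.15272.
\bibitem[Padoan et al.(2010)]{PRS} Padoan, S.A., Ribatet, M., Sisson, S.A., 2010. Likelihood-based inference for max-stable processes. Journal of the American Statistical Association 105, 263--277.
\bibitem[Plackett(1954)]{Plackett} Plackett, R.L., 1954. A reduction formula for normal multivariate integrals. Biometrika 41, 351--360.
\bibitem[Slepian(1962)]{Slepian} Slepian, D., 1962. The one-sided barrier problem for Gaussian noise. Bell System Technical Journal 41, 463--501.
\bibitem[Wang et al.(2023)]{WAAG} Wang, K., Arellano-Valle, R.B., Azzalini, A., Genton, M.G., 2023. On the non-identifiability of unified skew-normal distributions. arXiv:2304.10445.
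\bibitem[Zhong et al.(2024)]{ZSB} Zhong, P., Sisson, S.A., B\'eranger, B., 2024. Fast and flexible inference for spatial extremes. arXiv:2407.13958.
\end{thebibliography}

\end{document}
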